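\documentclass{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}\hspace{1em}\ignorespaces}

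\title{Uniform-in-Time Propagation of Chaos in Nonconvex Training of Contextual Flow Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare a transformer trained on contexts of $n$ tokens with the same transformer trained on infinite contexts. The two training trajectories were known to stay close over all iterations when the ridge penalty is large enough to make every update a contraction. We remove this restriction. For analytic models with bounded gradients and almost every quadratic penalty, however weak, the two runs of stochastic gradient descent (SGD) with a small constant step differ by $O(n^{-1/2})$ in probability, uniformly over all iterations. No noise is injected, and the loss may have any finite number of wells. The data law must satisfy a support condition, which we show cannot be dropped. Without it, the rate persists for a number of iterations exponential in the inverse step size. The proof rests on a structure theorem for nonconvex SGD: for almost every penalty, SGD has finitely many minimal invariant sets, and two runs in the same one that read the same data synchronize exponentially fast. The gradient noise may be discrete and of rank one.
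\end{abstract}

\maketitle

\section{Introduction}

A transformer~\cite{vaswani} moves a distinguished token $x_0\in\RR^d$ through a stack of layers, under the influence of a context that moves with it. Chen, Lin, Liu and Rigollet~\cite{CLLR} describe this computation as a \emph{contextual flow map} (CFM) $(x_0,\mu_0)\mapsto x_1$, defined by
\begin{equation}\label{eq:cfm}
\dot x_s=\cV(x_s,\mu_s;w(s)),\qquad
\partial_s\mu_s+\nabla\cdot\bigl(\mu_s\,\cV(\cdot,\mu_s;w(s))\bigr)=0,\qquad s\in[0,1].
\end{equation}
Here $\mu_s$ is the distribution of the context at depth $s$, and $w(s)$ collects the weights. An attention head with $w=(Q,K,V)$ corresponds to
\begin{equation}\label{eq:attention}
\cV(x,\mu;w)=\frac{\int e^{\langle Qx,Ky\rangle}Vy\,d\mu(y)}{\int e^{\langle Qx,Ky\rangle}\,d\mu(y)}.
\end{equation}
An infinite context is a population $\mu_0$. A context of length $n$ is the empirical measure $\wh\mu_0$ of $n$ independent tokens drawn from it.

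At fixed weights, replacing $\mu_0$ by $\wh\mu_0$ changes the output by $O(n^{-1/2})$~\cite{CLLR}. Training makes this replacement at every iteration, and the errors feed back into the weights. With step size $\eta$, the same rate is obtained in~\cite{CLLR} for $O(1/\eta)$ iterations. It is obtained for all iterations if the ridge coefficient exceeds the Lipschitz constant of the loss gradient, in which case the objective is strongly convex. Pretraining is long and weakly regularized, so it belongs to neither regime. This leaves the following question.
\begin{quote}
\emph{Does finite-context training follow infinite-context training over all iterations when the regularization is weak and the loss is nonconvex?}
\end{quote}

There are three obstacles. First, SGD with a constant step does not converge. It may move between wells forever, and each passage near a saddle amplifies the difference between the two runs. Second, such passages can send the runs into different wells, so a uniform bound requires that they meet again. Third, the only randomness comes from the data, and it may have neither a density nor a covariance of full rank. We show that the answer is nevertheless positive for almost every quadratic penalty.

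\paragraph{Related work.}
The description of attention as a map on measures is developed in~\cite{sander,GLPR}, and the training of infinitely deep mean-field transformers is studied in~\cite{barboni,herty}. The closest result to ours is the backward bound of~\cite{CLLR}, which extends work on two-layer networks~\cite{guillin}. For one attention layer trained by gradient flow, Boursier and Boyer~\cite{BB} show that the limiting risk with long prompts exceeds the infinite-prompt one by at most $o(1)$. They compare the iterates on finite horizons by Gr\"onwall's inequality. For token dynamics at fixed weights, uniform-in-time propagation of chaos is studied for the Kuramoto model in~\cite{CLP}.

For nonconvex SGD, the classical stability bounds grow with the number of iterations~\cite{HRS}. Time-uniform generalization bounds are available after Gaussian noise is injected~\cite{LLQ,harel}. The long-run law of constant-step SGD has been analyzed under strong convexity~\cite{DDB}, under nondegenerate noise~\cite{yu,azizian}, and for separable objectives, where the state space contains finitely many absorbing sets~\cite{SZ}. Our problem calls for a stronger, pathwise property, known as \emph{synchronization by noise}. It has been established for gradient diffusions with small additive Brownian noise~\cite{MS,FGS}. We prove it for the noise that SGD itself generates.

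Three ideas are borrowed. Contraction of fractional moments is a classical tool for random maps~\cite{lepage,DF}. Counting the trajectories that never synchronize is in the spirit of Le Jan~\cite{lejan}. Our weight near a saddle is inspired by the harmonic approximation in Witten's approach to Morse theory~\cite{witten}.

\paragraph{Our contributions.}
\begin{itemize}
\item[\textbf{(C1)}] \emph{Backward propagation of chaos without convexity.} For almost every quadratic penalty, the rate $n^{-1/2}$ holds over all iterations under a support condition (Theorem~\ref{thm:main}). The condition cannot be dropped (Proposition~\ref{prop:counter}). Without it, the rate holds for $e^{c/\eta}$ iterations, with a constant polynomial in $1/\eta$.
\item[\textbf{(C2)}] \emph{Synchronization of nonconvex SGD.} SGD has finitely many minimal invariant sets and contracts exponentially, in fractional moments, inside each of them (Theorem~\ref{thm:sync}). This result is not specific to transformers.
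\item[\textbf{(C3)}] \emph{Stability estimates.} We construct a weight for which one step of SGD contracts nearby points on average everywhere, including at saddles (Theorem~\ref{thm:drift}). It replaces the Gr\"onwall factor $e^{C\eta k}$ by a power of $1/\eta$.
\end{itemize}

\paragraph{Assumptions.}
Assumption~\ref{ass:A} asks for an analytic loss with bounded gradient. It covers deep softmax transformers with a bounded parametrization of the weights. Assumption~\ref{ass:B} is the support condition. Our setting is narrower than that of~\cite{CLLR} in that the parameter is finite-dimensional and the samples are i.i.d. Our constants depend on the model and on the data law, and they are not dimension-free.

\paragraph{Notation.}
The Euclidean norm is $|\cdot|$, and $B(z,r)$ is a closed ball. The symmetric $p\times p$ matrices form the space $\mathrm{Sym}$, and $\mathrm{Sym}_+$ is the positive definite cone. Positive constants $C,c$ may change from line to line and never depend on $\eta$, $n$, $k$ or the initialization. The constants $C_\eta,c_\eta$ may also depend on $\eta$. We always take $\eta\le1/2$, so that $\eta^{-C}$ absorbs constant factors.

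\section{Main results}\label{sec:main}

The path $w(\cdot)$ in~\eqref{eq:cfm} is constant on each of finitely many layers and is determined by a parameter $\theta\in\RR^p$.

\paragraph{Loss functional.}
A sample is a triple $\xi=(x_0,\mu_0,y_0)$, and its loss is $\cL(\theta;\xi)=\ell(x_1,y_0)$. Its finite-context version is $\wh\xi=(x_0,\wh\mu_0,y_0)$. Samples have law $\Pi$, with support $\Xi$. For $\Lambda\in\mathrm{Sym}_+$ and $b\in\RR^p$, the penalized risk is
\[
F(\theta)=R(\theta)+\tfrac12\langle\theta-b,\Lambda(\theta-b)\rangle,\qquad R(\theta)=\EE\,\cL(\theta;\xi).
\]
Weight decay of strength $\lambda$ is the case $(\Lambda,b)=(\lambda I,0)$. Our results hold for Lebesgue-almost every $(\Lambda,b)$. They therefore apply, almost surely, to weight decay of any strength $\lambda>0$ after an arbitrarily small perturbation drawn once from a density.

\paragraph{Stochastic gradient descent.}
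Set
\[
X_\xi(\theta)=\nabla\cL(\theta;\xi)+\Lambda(\theta-b),\qquad T_\xi\theta=\theta-\eta X_\xi(\theta).
\]
Given i.i.d.\ pairs $(\xi_k,\wh\xi_k)$, the infinite-context and finite-context runs are
\begin{equation}\label{eq:sgd}
\theta_{k+1}=T_{\xi_k}\theta_k,\qquad \wh\theta_{k+1}=T_{\wh\xi_k}\wh\theta_k,\qquad\wh\theta_0=\theta_0 .
\end{equation}
Let $G$ bound $|\nabla\cL|$, and fix any closed ball $\Theta$ centered at $b$ with radius larger than $G/\lambda_{\min}(\Lambda)$. Its interior contains all critical points of $F$. Every $T_\xi$ maps $\Theta$ into itself when $\eta\|\Lambda\|\le1$.

\subsection{Propagation of chaos along stochastic gradient descent}

\begin{theorem}[Backward propagation of chaos]\label{thm:main}
Let Assumption~\ref{ass:A} hold. For almost every $(\Lambda,b)\in\mathrm{Sym}_+\times\RR^p$ and every $q\in(0,1)$, there is $\eta_c>0$ such that the following hold for all $\eta<\eta_c$, $\theta_0\in\Theta$ and $n\ge1$.
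\begin{enumerate}
\item[(i)] \emph{General data law.} For all $k\ge1$ and $t>0$,
\[
\PP\Bigl(|\theta_k-\wh\theta_k|>\frac t{\sqrt n}\Bigr)\le\eta^{-C}\Bigl(t^{-q}+k\min\bigl\{n^{-q/2},\,e^{-c/\eta}\bigr\}\Bigr).
\]
\item[(ii)] \emph{All iterations.} If Assumption~\ref{ass:B} also holds, then
\[
\sup_{k\ge0}\ \EE\,|\theta_k-\wh\theta_k|^q\le C_\eta\,n^{-q/2}.
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Rate.} By (ii), at any iteration the error is at most $(C_\eta/\delta)^{1/q}n^{-1/2}$ with probability $1-\delta$. In general, a single step already produces an error of order $n^{-1/2}$. For transformers, the same bound holds for the predictions of the two trained models on a fresh sample (Appendix~\ref{app:transformer}).

\smallskip
\noindent\emph{Role of the support condition.} Assumption~\ref{ass:B} holds whenever $\Pi$ has full support. Without some such condition, rare finite contexts can carry $\wh\theta_k$ out of a region that $\theta_k$ never leaves.

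\begin{proposition}\label{prop:counter}
There are a one-layer attention model and a data law satisfying Assumption~\ref{ass:A}, a nonempty open set of penalties, and $c>0$ with the following property. For these penalties, all small $\eta$ and every $n$, there is an interval of initializations on which
$\limsup_{k}\PP(|\theta_k-\wh\theta_k|\ge c)\ge1/2$.
\end{proposition}

\subsection{Synchronization of stochastic gradient descent}

Let $\Phi_k=T_{\xi_{k-1}}\circ\dots\circ T_{\xi_0}$. A set is \emph{invariant} if $T_\xi$ maps it into itself for every $\xi\in\Xi$. A \emph{trap} is a minimal nonempty compact invariant subset of $\Theta$. One trap may extend over many wells of $F$ and the saddles between them.

\begin{theorem}[Synchronization]\label{thm:sync}
Let \textup{(A1)--(A3)} hold. For almost every $(\Lambda,b)$, every $q\in(0,1)$ and all sufficiently small $\eta$, the following hold.
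\begin{enumerate}
\item[(a)] For all $\theta,\theta'\in\Theta$, $\ \sup_k\EE|\Phi_k\theta-\Phi_k\theta'|^q\le\eta^{-C}|\theta-\theta'|^q$.
\item[(b)] There are finitely many traps. Their union $\cM_*$ satisfies $\EE\dist(\Phi_k\theta,\cM_*)^q\le C_\eta e^{-c_\eta k}$ for all $\theta\in\Theta$.
\item[(c)] If $\theta,\theta'$ belong to the same trap, then
\[
\EE|\Phi_k\theta-\Phi_k\theta'|^q\le C_\eta e^{-c_\eta k}|\theta-\theta'|^q .
\]
If there is only one trap, this holds for all $\theta,\theta'\in\Theta$.
\end{enumerate}
\end{theorem}

In particular, each trap carries exactly one stationary law, and every stationary law on $\Theta$ is a mixture of these.

When there are two traps, (a) fails for every $q>1$, whatever the constant. Otherwise the probability that $\Phi_k\theta$ and $\Phi_k\theta'$ approach different traps would be $O(|\theta-\theta'|^q)$. Subdividing a segment that joins two traps would then show that this probability vanishes for its endpoints.

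\section{Stability estimates}\label{sec:stability}

\subsection{Nondegenerate penalties}

The words ``almost every'' enter the proofs only through the following three properties.

\begin{definition}
The penalty $(\Lambda,b)$ is \emph{nondegenerate} if:
\begin{enumerate}
\item[(N1)] $\nabla^2F(z)$ is invertible at every critical point $z$ of $F$;
\item[(N2)] $\Var\langle e,\nabla\cL(z;\xi)\rangle>0$ for every critical point $z$ and every eigenvector $e$ of $\nabla^2F(z)$;
\item[(N3)] the Hessians of $F$ at distinct critical points have no common eigenvalue.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:generic}
Under \textup{(A1)--(A3)}, almost every penalty is nondegenerate.
\end{proposition}

Under (N1) there are finitely many critical points. We call \emph{saddles} those that are not local minima. Every trajectory of the gradient flow converges to a critical point. By the stable manifold theorem, the basins of the local minima form an open dense set.

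\subsection{Contraction across saddles}

\begin{theorem}[Weighted contraction]\label{thm:drift}
Assume \textup{(A1)}, \textup{(A2)}, \textup{(N1)} and \textup{(N2)}, and let $q\in(0,1)$. There are $r,\kappa,\kappa_0>0$ such that $B(z,r)\subset\Theta$ and $\nabla^2F\succeq\kappa_0I$ on $B(z,r)$ for every local minimum $z$, and such that the following holds. For every small $\eta$ there is a continuous function $\cW:\Theta\to[1,\eta^{-C}]$ with
\begin{equation}\label{eq:drift}
\EE\bigl[\cW(T_\xi\theta)\,|T_\xi\theta-T_\xi\theta'|^q\bigr]\le(1-\kappa\eta)\,\cW(\theta)\,|\theta-\theta'|^q
\end{equation}
for all $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le r$. Moreover, if $\cU$ is the union of the balls $B(z,r/8)$ around the local minima, then
\begin{equation}\label{eq:drift2}
\EE\,\cW(T_\xi\theta)\le(1-\kappa\eta)\,\cW(\theta)\qquad\text{for }\theta\in\Theta\setminus\cU.
\end{equation}
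\end{theorem}

The intuition is as follows. A run that lingers for a time $t=\eta k$ near a saddle with instability rate $\gamma$ amplifies perturbations by $e^{\gamma t}$. The noise makes the probability of lingering that long decay like $e^{-\gamma t}$. The contribution to the $q$-th moment is of order $e^{-(1-q)\gamma t}$, so for $q<1$ a saddle contracts on average.

\subsection{Recombination after a split}

Inequality~\eqref{eq:drift} says nothing about runs that have already separated. For these we use the pseudometric
\[
D(\theta,\theta')=\PP\bigl(|\Phi_k\theta-\Phi_k\theta'|\text{ does not tend to }0\bigr).
\]

\begin{theorem}[Recombination]\label{thm:recombine}
Assume \textup{(A1)} and \textup{(A2)}, and let the penalty be nondegenerate. For all small $\eta$, $D$ vanishes on $\cM\times\cM$ for every trap $\cM$.
\end{theorem}

To prove this, we take a largest family of runs in $\cM$ that never synchronize. By maximality, the long-time behavior of one member is determined by that of the others. On the other hand, (N2) and (N3) allow a common data sequence to move the members independently near distinct critical points. One member can thus be sent to either side of a saddle while the others keep their wells. Since the run can travel through the whole trap, these two facts are compatible only if the family has one member.

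\section{Assumptions}\label{sec:assumptions}

Samples belong to the compact metric space $\mathcal Z=B\times\mathcal P(B)\times B$. Here $B\subset\RR^d$ is a closed ball centered at the origin, and $\mathcal P(B)$ carries the weak topology.

\begin{assumption}[Regularity]\label{ass:A}\leavevmode
\begin{enumerate}
\item[(A1)] Every point of $\RR^p$ has a complex neighborhood $U$ such that $\cL$ extends to a continuous function on $U\times\mathcal Z$ that is holomorphic in $\theta$.
\item[(A2)] $|\nabla\cL|\le G$ on $\RR^p\times\mathcal Z$.
\item[(A3)] The functions $\nabla\cL(\cdot\,;\xi)$, $\xi\in\Xi$, are not all equal.
\item[(A4)] $\EE|\nabla\cL(\theta;\wh\xi)-\nabla\cL(\theta;\xi)|\le Gn^{-1/2}$ for every fixed $\theta\in\RR^p$ and $\xi\in\mathcal Z$.
\end{enumerate}
\end{assumption}

Condition (A3) only says that the algorithm is stochastic. The other three are verified for transformers in Appendix~\ref{app:transformer}. The proofs of Theorems~\ref{thm:main} and~\ref{thm:sync} use only the compactness of $\mathcal Z$ and the fact that $\wh\xi\to\xi$ in probability. A sample may therefore also be a minibatch, or include a dropout mask.

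\begin{assumption}[Support]\label{ass:B}
At least one of the following holds.
\begin{enumerate}
\item[(B1)] For every $n$, $\wh\xi\in\Xi$ almost surely.
\item[(B2)] $\cL(\cdot\,;\xi)$ is convex for some $\xi\in\Xi$.
\end{enumerate}
\end{assumption}

Condition (B1) holds if $\Pi$ has full support among the samples built on a given compact vocabulary. Any law acquires this property after an arbitrarily small change in total variation. Condition (B2) holds if some sample in the support has a constant loss, as happens when dropout can switch off all trainable branches at once.

\section{Conclusion}

Uniform-in-time propagation of chaos during training does not require a convex objective. For almost every quadratic penalty, the noise of the data keeps nearby runs together across saddles and reunites runs that split inside a trap.

Two questions remain open. The first concerns the unperturbed penalty $(\lambda I,0)$, for which symmetries such as $(Q,K)\mapsto(-Q,-K)$ can violate (N3). There one should probably compare predictions rather than parameters. The second is whether the constant in Theorem~\ref{thm:main}(ii), for which our proof gives no explicit bound, is polynomial in $1/\eta$ as in part~(i).

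\appendix

\section{Nondegenerate penalties: Proof of Proposition~\ref{prop:generic}}

By (A1), $R$ is real-analytic, and all $\theta$-derivatives of $\cL$ are jointly continuous. We use two standard facts. The zero set of a nonzero analytic function on a connected analytic manifold is null. A smooth map between manifolds of equal dimension sends null sets to null sets.

A point $\theta$ is critical for the penalty $(\Lambda,b)$ exactly when $(\Lambda,b)=\pi(\theta,\Lambda)$, where
\[
\pi(\theta,\Lambda)=\bigl(\Lambda,\ \theta+\Lambda^{-1}\nabla R(\theta)\bigr).
\]

\paragraph{Condition (N1).}
The differential of $\pi$ is singular exactly when $\nabla^2R(\theta)+\Lambda$ is. Sard's theorem applies.

\paragraph{Condition (N2).}
The covariance $\Sigma(\theta)$ of $\nabla\cL(\theta;\xi)$ is analytic. By (A3) it is not identically zero, so it is nonzero for almost every $\theta$. Fix such a $\theta$ and a vector $v\ne0$ in the range of $\Sigma(\theta)$.

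The polynomial $H\mapsto\det[v,Hv,\dots,H^{p-1}v]$ on $\mathrm{Sym}$ is nonzero: take $H$ with simple spectrum and no eigenvector orthogonal to $v$. Where it does not vanish, no eigenvector of $H$ is orthogonal to $v$, so none lies in $\ker\Sigma(\theta)$. Apply this to $H=\nabla^2R(\theta)+\Lambda$. By Fubini's theorem, the pairs $(\theta,\Lambda)$ that violate (N2) form a null set, and so does their image under $\pi$.

\paragraph{Condition (N3).}
If $R$ is a polynomial of degree at most two, (N1) leaves at most one critical point. Assume it is not, and let
\[
\mathcal N=\bigl\{(\theta,\theta',\Lambda)\in\RR^p\times\RR^p\times\mathrm{Sym}:\ \theta\ne\theta',\ \Lambda(\theta-\theta')=\nabla R(\theta')-\nabla R(\theta)\bigr\}.
\]
This is an analytic affine bundle over $\{\theta\ne\theta'\}$, of dimension $p+\dim\mathrm{Sym}$. Let $\mathrm{Res}$ be the resultant of the characteristic polynomials of $\nabla^2R(\theta)+\Lambda$ and $\nabla^2R(\theta')+\Lambda$. Every penalty that violates (N3) equals $\pi(\theta,\Lambda)$ for some zero of $\mathrm{Res}$ in $\mathcal N$. It thus suffices to show that $\mathrm{Res}$ is not identically zero on any component of $\mathcal N$. For $p=1$ this holds because $R''$ is not constant. For $p\ge2$, $\mathcal N$ is connected, and we construct one point where $\mathrm{Res}\ne0$.

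Choose $\theta$ with $\mathcal T=D^3R(\theta)\ne0$. For each $i$, the analytic function $(e_1,\dots,e_p)\mapsto\mathcal T[e_1,e_i,e_i]$ on $SO(p)$ is not identically zero. This is clear for $i=1$. If it failed for some $i\ge2$, the odd function $e\mapsto\mathcal T[e,e,e]$ would have zero tangential gradient on the sphere and would vanish.

Fix a frame in which all $p$ of these numbers are nonzero, and let $\theta'=\theta+\delta e_1$ with $\delta>0$ small. In this frame, every diagonal entry of $\nabla^2R(\theta')-\nabla^2R(\theta)$ is nonzero. Take $\Lambda_0$ in the fiber over $(\theta,\theta')$. The matrices $\Lambda_t=\Lambda_0+t\,\mathrm{diag}(0,1,\dots,p-1)$ lie in the same fiber. As $t\to\infty$, the eigenvalues of $\nabla^2R(\theta)+\Lambda_t$ are
\[
t(i-1)+\bigl(\nabla^2R(\theta)+\Lambda_0\bigr)_{ii}+O(1/t),\qquad i=1,\dots,p,
\]
and likewise for $\theta'$. The two spectra are therefore disjoint for large $t$. \qed

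\section{Weighted contraction: Proof of Theorem~\ref{thm:drift}}

\subsection{Construction of the weight}

Fix $q'\in(q,1)$. For a saddle $z$, let $-\gamma_z<0$ be the smallest eigenvalue of $\nabla^2F(z)$ and $e_z$ a corresponding unit eigenvector. Since $\EE X_\xi(z)=0$, condition (N2) gives $a_z:=\EE\langle e_z,X_\xi(z)\rangle^2>0$. Define
\[
\psi_z(u)=\EE|u+Z|^{-q'},\qquad Z\sim N\bigl(0,a_z/(2\gamma_z)\bigr),\qquad h_z=\log\psi_z .
\]
Since $q'<1$, the function $\psi_z$ is finite and smooth. It is at least $c(1+|u|)^{-q'}$, and it and each of its derivatives are $O((1+|u|)^{-q'})$. Hence $|h_z(u)|\le C\log(2+|u|)$, and $h_z',h_z'',h_z'''$ are bounded.

As a function of $u$ and of the variance $v$ of $Z$, $\psi_z$ satisfies the heat equation $\partial_v\psi=\frac12\partial_u^2\psi$ and the scaling identity $u\partial_u\psi+2v\partial_v\psi=-q'\psi$. Together these give
\begin{equation}\label{eq:h}
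\gamma_z\,u\,h_z'+\tfrac12a_z\bigl(h_z''+(h_z')^2\bigr)=-q'\gamma_z .
\end{equation}
In particular, $uh_z'(u)$ is bounded.

Let $\varepsilon=\eta^{1/3}$ and $L=\log(1/\eta)$. Let $\chi$ be a smooth cutoff equal to one on $B(0,1)$ and supported in $B(0,2)$. For a constant $A\ge1$ chosen below, and with sums running over the saddles, set
\begin{align*}
g(\theta)&=\sum_z\chi\Bigl(\frac{\theta-z}\varepsilon\Bigr)\,h_z\Bigl(\frac{\langle e_z,\theta-z\rangle}{\sqrt\eta}\Bigr),\\
\varphi(u)&=Au+A\sum_z\Bigl[\arsinh\frac{u-F(z)}{\varepsilon^2}+L\arctan\frac{u-F(z)}{\varepsilon^2}\Bigr].
\end{align*}
We take $\cW=\exp(\varphi\circ F+g)$, normalized to have minimum one on $\Theta$. The exponent has oscillation $O(AL)$, so $\cW\le\eta^{-C}$ once $A$ is fixed. Direct differentiation gives
\begin{equation}\label{eq:bounds}
\|D^jg\|\le C\eta^{-j/2}\quad(j=1,2,3),\qquad 0<\eta\varphi'\le CA\varepsilon L,\qquad|\varphi''|\le\varepsilon^{-2}\varphi'.
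\end{equation}

\subsection{One-step expansion}

Below, $o(\cdot)$ refers to $\eta\to0$ with $A$ fixed, uniformly in $\theta,\theta'$ and $\xi$. Write $X=X_\xi(\theta)$, $\theta^+=\theta-\eta X$, and
\[
\Gamma=\varphi'(F(\theta))\,|\nabla F(\theta)|^2 .
\]
By~\eqref{eq:bounds}, $\eta\Gamma=o(1)$. For $\theta'\ne\theta$, let
\[
Y=\log\frac{\cW(\theta^+)\,|T_\xi\theta-T_\xi\theta'|^q}{\cW(\theta)\,|\theta-\theta'|^q}.
\]
We expand its three parts.

First, $F(\theta^+)-F(\theta)=-\eta\langle\nabla F,X\rangle+O(\eta^2)$. This is $o(\varepsilon^2)$, so by~\eqref{eq:bounds} $\varphi'$ changes by a bounded factor over the step. Therefore
\begin{align*}
\varphi(F(\theta^+))-\varphi(F(\theta))&=-\eta\varphi'\langle\nabla F,X\rangle+O\bigl(\eta^2\varphi'+\eta^2\varepsilon^{-2}\Gamma\bigr)\\
&=-\eta\varphi'\langle\nabla F,X\rangle+o(\eta)(1+\Gamma).
\end{align*}
Second,
\[
g(\theta^+)-g(\theta)=-\eta\langle\nabla g,X\rangle+\tfrac12\eta^2\,\nabla^2g[X,X]+O(\eta^{3/2}).
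\]
Third, with $v=(\theta'-\theta)/|\theta'-\theta|$ and $H_\xi=\int_0^1DX_\xi(\theta+t(\theta'-\theta))\,dt$,
\[
\log\frac{|T_\xi\theta-T_\xi\theta'|}{|\theta-\theta'|}=\log|v-\eta H_\xi v|=-\eta\langle v,H_\xi v\rangle+O(\eta^2).
\]

Since $(\eta\varphi'|\nabla F|)^2=(\eta\varphi')\,\eta\Gamma=o(\eta)\Gamma$, these expansions give
\[
Y=-\eta\langle\nabla g,X\rangle+o(1)\sqrt{\eta(1+\Gamma)},\qquad|\eta\langle\nabla g,X\rangle|\le C\sqrt\eta .
\]
Thus $Y=o(1)$, and
\[
e^Y=1+Y+\tfrac12\eta^2\langle\nabla g,X\rangle^2+o(\eta)(1+\Gamma).
\]
We take expectations. We have $\EE X=\nabla F$, and $\|\EE H_\xi-\nabla^2F(\theta)\|\le C_0r$ when $|\theta-\theta'|\le r$, where $C_0$ is a Lipschitz constant of $\nabla^2F$ on $\Theta$. For small $\eta$ we obtain
\begin{equation}\label{eq:generator}
\frac{\EE e^Y-1}\eta\le-\frac\Gamma2+\cA g-q\,\lambda_{\min}(\nabla^2F(\theta))+C_0r+o(1),
\end{equation}
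where
\[
\cA g=-\langle\nabla F,\nabla g\rangle+\tfrac\eta2\,\EE\bigl[\nabla^2g[X,X]+\langle\nabla g,X\rangle^2\bigr].
\]

\subsection{Choice of the constants}

Let $2\kappa_0$ be the smallest eigenvalue of the Hessians at the local minima. Let $3\kappa$ be the minimum of $q\kappa_0$ and the numbers $(q'-q)\gamma_z$. Choose $r$ so that $C_0r\le\kappa$ and the balls $B(z,r)$ around the minima have the stated properties. We bound the right side of~\eqref{eq:generator} in four regions. The constants $c,C$ below do not depend on $A$.

\emph{On $\cU$.} Here $g=0$, and the bound is at most $-q\kappa_0+\kappa+o(1)$.

\emph{Within distance $\varepsilon$ of a saddle $z$.} Here
\[
-\langle\nabla F,e_z\rangle=\gamma_z\langle e_z,\theta-z\rangle+O(\varepsilon^2),\qquad\EE\langle e_z,X\rangle^2=a_z+O(\varepsilon).
\]
As $\varepsilon^2/\sqrt\eta\to0$, identity~\eqref{eq:h} yields $\cA g=-q'\gamma_z+o(1)$. The bound is at most $-(q'-q)\gamma_z+\kappa+o(1)$.

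\emph{At distance between $\varepsilon$ and $2\varepsilon$ from a saddle $z$.} The same expansions hold, $uh_z'$ is bounded, $|h_z|\le CL$ and $|\nabla F|\le C\varepsilon$. With~\eqref{eq:bounds}, this gives $|\cA g|\le CL$. Also $|F-F(z)|\le C\varepsilon^2$ and $|\nabla F|\ge c\varepsilon$, so the arctangent term gives $\Gamma\ge cAL$.

\emph{Elsewhere.} Here $g=0$, and we claim that $\Gamma\ge cA$. In a fixed small neighborhood of a saddle $z$, the $\arsinh$ term gives $\varphi'(F)\ge cA|\theta-z|^{-2}$, while $|\nabla F|\ge c|\theta-z|$. Outside these neighborhoods, $|\nabla F|\ge c$ and $\varphi'\ge A$.

Choose $A$ large and then $\eta$ small. In all four regions~\eqref{eq:generator} is at most $-\kappa$, which proves~\eqref{eq:drift}. Omitting the third part of $Y$ gives~\eqref{eq:generator} without the Hessian term and $C_0r$. That bound is still at most $-\kappa$ in the last three regions, which proves~\eqref{eq:drift2}. \qed

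\section{Synchronization: Proofs of Theorems~\ref{thm:recombine} and~\ref{thm:sync}}

Throughout this appendix and the next, the penalty is nondegenerate.

\subsection{From local to global contraction}

\begin{lemma}\label{lem:global}
Let $Y_k$ be a Markov chain generated by i.i.d.\ continuous maps of a compact metric space. Let $\rho\ge0$ and $1\le W\le\overline W$ be continuous, and let $\alpha\in(0,1)$ and $r_0>0$. Suppose that $\EE_y(W\rho)(Y_1)\le(1-\alpha)(W\rho)(y)$ whenever $\rho(y)\le r_0$. Then
\begin{equation}\label{eq:stable}
\sup_k\EE_y\rho(Y_k)\le\overline W\Bigl(1+\frac{\|\rho\|_\infty}{\alpha r_0}\Bigr)\rho(y),\qquad
\PP_y\bigl(\rho(Y_k)\not\to0\bigr)\le\frac{\overline W}{\alpha r_0}\,\rho(y).
\end{equation}
If also $\PP_y(\inf_k\rho(Y_k)<\delta)>0$ for all $y$ and $\delta>0$, then there are $C',c'>0$ with $\EE_y\rho(Y_k)\le C'e^{-c'k}\rho(y)$ for all $y$ and $k$.
\end{lemma}

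\begin{proof}
Let $\tau=\inf\{k\ge0:\rho(Y_k)>r_0\}$. Iterating the hypothesis gives
\[
\EE_y[\rho(Y_k);\tau\ge k]\le\overline W(1-\alpha)^k\rho(y),\qquad
\PP_y(\tau=k)\le\overline W(1-\alpha)^k\rho(y)/r_0 .
\]
The first bound is summable, so $\rho(Y_k)\to0$ almost surely on $\{\tau=\infty\}$. This proves the second part of~\eqref{eq:stable}. Let $s_k=\sup_y\EE_y\rho(Y_k)$. By the strong Markov property,
\[
\EE_y\rho(Y_k)\le A_k\,\rho(y),\qquad A_k=\overline W\Bigl[(1-\alpha)^k+r_0^{-1}\sum_{j<k}(1-\alpha)^js_{k-j}\Bigr],
\]
which proves the first part.

The sequence $s_k$ is nonincreasing. If $s$ is its limit, then $A_k\to\overline Ws/(\alpha r_0)$. Let $\delta=\alpha r_0/(2\overline W)$, and let $\sigma$ be the first time that $\rho(Y_k)<\delta$. The functions $y\mapsto\PP_y(\sigma\le N)$ are lower semicontinuous and increase with $N$. Under the additional hypothesis, compactness gives $N$ and $a>0$ with $\PP_y(\sigma\le N)\ge a$ for all $y$. For $k\ge N$,
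\[
\EE_y\rho(Y_k)\le\PP_y(\sigma\le N)\,\delta\max_{k-N\le j\le k}A_j+\PP_y(\sigma>N)\,s_{k-N}.
\]
Taking the supremum over $y$ and letting $k\to\infty$ gives $s\le(1-a/2)s$. So $s=0$, and $A_m\le1/2$ for some $m$. Iterating over blocks of length $m$ concludes.
\end{proof}

Apply~\eqref{eq:stable} to the pair $(\Phi_k\theta,\Phi_k\theta')$, with $\rho=|\theta-\theta'|^q$ and $W=\cW(\theta)$. By Theorem~\ref{thm:drift}, we obtain Theorem~\ref{thm:sync}(a) and
\begin{equation}\label{eq:holder}
D(\theta,\theta')\le\eta^{-C}|\theta-\theta'|^q .
\end{equation}
Since $D$ satisfies the triangle inequality, it is continuous on $\Theta\times\Theta$.

\subsection{The small-step limit}

For a probability measure $\nu$ on $\Xi$, let $\Psi^\nu_t$ be the flow of $-\int X_\xi\,d\nu(\xi)$. In particular, $\Psi^\Pi_t$ is the gradient flow of $F$. We use the classical ODE approximation~\cite{KY}:
\begin{equation}\label{eq:ode}
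\text{if the samples have law $\nu$ and }\theta_\eta\to\theta,\text{ then }\Phi_{\lfloor t/\eta\rfloor}\theta_\eta\to\Psi^\nu_t\theta\text{ in probability as }\eta\to0 .
\end{equation}
It follows from Gr\"onwall's inequality, because the martingale part is $O(\sqrt\eta)$ in $L^2$.

Maps and flows act on tuples entry by entry. Call a closed set $\cD\subset\Theta^m$ \emph{flow-invariant} if $\Psi_t^\nu\cD\subset\cD$ for all $\nu$ and $t\ge0$. By~\eqref{eq:ode}, a Hausdorff limit of closed invariant sets along a sequence $\eta\to0$ is flow-invariant.

\begin{lemma}\label{lem:well}
Suppose that $\theta_\eta\to\theta$ and $\theta_\eta'\to\theta'$ in $\Theta$ as $\eta\to0$, and that $\theta,\theta'$ lie in the basin of the same local minimum $z$. Then $D(\theta_\eta,\theta'_\eta)\to0$.
\end{lemma}

\begin{proof}
For $\vartheta,\vartheta'\in B(z,r)$ and small $\eta$, expanding the squares gives
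\[
\EE|T_\xi\vartheta-z|^2\le|\vartheta-z|^2+C\eta^2,\qquad
\EE|T_\xi\vartheta-T_\xi\vartheta'|^2\le(1-\kappa_0\eta)|\vartheta-\vartheta'|^2 .
\]
Fix $\delta\in(0,r)$. By~\eqref{eq:ode}, for a suitable $t$ both runs lie in $B(z,\delta)$ at step $\lfloor t/\eta\rfloor$ with probability $1-o(1)$. By the first inequality and optional stopping, one of them leaves $B(z,r)$ during the next $\lfloor\eta^{-3/2}\rfloor$ steps with probability at most $2(\delta^2+C\sqrt\eta)/r^2$. By the second, the expectation of their final squared distance on the remaining event is at most $Ce^{-\kappa_0/\sqrt\eta}$. The Markov property and~\eqref{eq:holder} give $\limsup D(\theta_\eta,\theta'_\eta)\le2\delta^2/r^2$, and $\delta$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:control}
Let $z_1,\dots,z_m$ be distinct critical points. A flow-invariant set that contains $\mathbf z=(z_1,\dots,z_m)$ contains a neighborhood of $\mathbf z$ in $(\RR^p)^m$.
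\end{lemma}

\begin{proof}
The random vector $N_\xi=(X_\xi(z_1),\dots,X_\xi(z_m))$ is bounded and centered. Let $\Sigma$ be its covariance, and let $H$ be the block-diagonal matrix with blocks $\nabla^2F(z_j)$. For small $u\in\RR^{pm}$, the measure $\nu_u=(1+\langle u,N_\xi\rangle)\Pi$ is a probability measure on $\Xi$.

For a small step function $u:[0,1]\to\RR^{pm}$, follow the flows of $\nu_{u(t)}$ from $\mathbf z$. The endpoint belongs to the flow-invariant set, and it equals $\mathbf z$ for $u=0$. Its derivative at $u=0$ is the linear map
\[
u\longmapsto-\int_0^1e^{-(1-t)H}\Sigma\,u(t)\,dt .
\]
If $v$ is orthogonal to the range of this map, then $\Sigma e^{-tH}v=0$ for $t\in[0,1]$. So $\Sigma$ annihilates the component of $v$ in each eigenspace of $H$. By (N3), such a component is supported on a single block. By (N2), it is zero.

The derivative is therefore onto, and it remains onto on some finite-dimensional space of step functions. The inverse function theorem concludes.
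\end{proof}

\subsection{Proof of Theorem~\ref{thm:recombine}}

Call a tuple \emph{separated} if $D=1$ for each pair of its entries. The separated tuples of a given length form a closed set. This set is invariant, because $D$ is continuous and $D(\theta,\theta')=\EE D(T_\xi\theta,T_\xi\theta')$.

\paragraph{Step 1: maximal separated tuples.}
Fix a small $\eta$ and a trap $\cM$. By~\eqref{eq:holder} and compactness, separated tuples in $\cM$ have a maximal length $m$. Let $\cD\subset\cM^m$ be the set of those of length $m$. Its first projection is nonempty, compact and invariant, so it equals $\cM$.

Let $(\theta^1,\dots,\theta^m)\in\cD$ and $\vartheta\in\cM$. We claim that, almost surely, the run from $\vartheta$ synchronizes with the run from some $\theta^j$. On the contrary event, L\'evy's zero--one law gives $D(\Phi_k\vartheta,\Phi_k\theta^j)\to1$ for every $j$, almost surely. Any limit point of $\Phi_k(\vartheta,\theta^1,\dots,\theta^m)$ would then be a separated tuple of length $m+1$ in $\cM$. This proves the claim. In particular, $m=1$ implies that $D$ vanishes on $\cM\times\cM$.

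For two tuples $(\theta^j)$ and $(\vartheta^j)$ in $\cD$, we deduce that
\begin{equation}\label{eq:rigid}
D(\theta^1,\vartheta^1)\le\sum_{j=2}^mD(\theta^j,\vartheta^j).
\end{equation}
Indeed, suppose that $\theta^j$ and $\vartheta^j$ synchronize for all $j\ge2$. Almost surely, $\vartheta^1$ synchronizes with no $\vartheta^j$, $j\ge2$, hence with no $\theta^j$, $j\ge2$. By the claim, it synchronizes with $\theta^1$.

\paragraph{Step 2: passing to the limit.}
Suppose that the theorem fails. Then there are steps $\eta_i\to0$ and traps $\cM_i$ with $m_i\ge2$. Write $D_i$ and $\cD_i$ for the corresponding objects. Along a subsequence, the sets $\{D_i=1\}\subset\Theta^2$ converge in the Hausdorff sense to a flow-invariant set $\mathcal S$.

By Lemma~\ref{lem:well}, $\mathcal S$ contains no pair from the basin of a single local minimum. It also contains no pair $(z,z)$ with $z$ critical. Otherwise, by Lemma~\ref{lem:control}, the flow-invariant set $\{\theta:(\theta,\theta)\in\mathcal S\}$ would have interior and would meet a basin. Consequently, the gradient flow takes the two entries of any pair in $\mathcal S$ to distinct critical points.

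It follows that, for large $i$, $m_i$ is at most the number of critical points. Pass to a further subsequence along which $m_i=m\ge2$, $\cD_i\to\cD_\infty$, $\cM_i\to\cM_\infty$, and $D_i(z,z')\to D_\infty(z,z')$ for all local minima $z,z'$. Then $\cD_\infty\subset\cM_\infty^m$ is flow-invariant, and its first projection is $\cM_\infty$.

The set $\cM_\infty$ is connected. Indeed, every orbit in $\cM_i$ is dense by minimality, so any two points of $\cM_i$ are joined by a chain in $\cM_i$ with steps at most $C\eta_i$.

Let $O\subset\Theta$ be the union of the basins of the local minima, which is open and dense in $\Theta$. For $\theta\in O$, let $z(\theta)$ be the limit of its gradient trajectory. Lemma~\ref{lem:well} and the triangle inequality give
\begin{equation}\label{eq:Dlimit}
D_i(\theta_i,\vartheta_i)\to D_\infty(z(\theta),z(\vartheta))\qquad\text{whenever }\theta_i\to\theta\in O\text{ and }\vartheta_i\to\vartheta\in O .
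\end{equation}
Define the \emph{label} of $\theta\in O$ to be the class of $z(\theta)$ under the equivalence relation $D_\infty=0$.

\paragraph{Step 3: the label is constant.}
Let $\theta\in\cM_\infty$, and choose a tuple in $\cD_\infty$ with first entry $\theta$. The gradient flow takes it to a tuple $(z_1,\dots,z_m)\in\cD_\infty$ of distinct critical points. By Lemma~\ref{lem:control}, $\cD_\infty$ contains a product $U_1\times\dots\times U_m$ of open neighborhoods of these points.

Fix $\theta^j\in U_j\cap O$ for $j\ge2$, and let $\theta^1,\vartheta^1\in U_1\cap O$. Approximate $(\theta^1,\theta^2,\dots,\theta^m)$ and $(\vartheta^1,\theta^2,\dots,\theta^m)$ by tuples in $\cD_i$. By~\eqref{eq:rigid} and~\eqref{eq:Dlimit}, the points $\theta^1$ and $\vartheta^1$ have the same label.

The gradient flow preserves labels, and at some finite time it maps a neighborhood of $\theta$ into $U_1$. So all points of $O$ near $\theta$ carry one label, which we assign to $\theta$. As $O$ is dense, this defines a locally constant function on $\cM_\infty$. By connectedness, it is constant.

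However, $\theta^1$ and $\theta^2$ belong to $\cM_\infty\cap O$, and $(\theta^1,\theta^2)$ is a limit of separated pairs. By~\eqref{eq:Dlimit}, $D_\infty(z(\theta^1),z(\theta^2))=1$, so their labels differ. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:sync}}

Part (a) was proved above.

For (b), distinct traps are disjoint compact invariant sets, so $D=1$ between them. By~\eqref{eq:holder} their mutual distances are bounded below, and they are finite in number. We apply Lemma~\ref{lem:global} on $\Theta$ with $\rho=\dist(\cdot,\cM_*)^q$. Its first hypothesis follows from~\eqref{eq:drift}, with $\theta'$ a nearest point of the invariant set $\cM_*$. For the second, the closure of any orbit contains a trap, by Zorn's lemma. So some finite sequence of samples in $\Xi$ brings $\theta$ arbitrarily close to $\cM_*$. By continuity, so does a set of sequences of positive probability.

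For (c), apply Lemma~\ref{lem:global} on $\cM\times\cM$ with $\rho=|\theta-\theta'|^q$. Its hypotheses follow from Theorems~\ref{thm:drift} and~\ref{thm:recombine}. If $\cM$ is the only trap, then (b) and the uniform continuity of $D$ give $D(\theta,\theta')=\EE D(\Phi_k\theta,\Phi_k\theta')\to0$ for all $\theta,\theta'\in\Theta$. The lemma then applies on $\Theta\times\Theta$. \qed

\section{Backward propagation of chaos: Proof of Theorem~\ref{thm:main}}

Let $\Delta_k=|\theta_k-\wh\theta_k|$. By (A4) and Jensen's inequality, conditionally on the past,
\begin{equation}\label{eq:local}
\EE\bigl|\wh\theta_{k+1}-T_{\xi_k}\wh\theta_k\bigr|^q\le Cn^{-q/2}.
\end{equation}
We repeatedly use that $u\mapsto u^q$ is subadditive.

\subsection{Statement (i)}

Let $\tau=\inf\{k:\Delta_k>r\}$ and $u_k=\EE[\cW(\theta_k)\Delta_k^q;\tau\ge k]$. By~\eqref{eq:drift} and~\eqref{eq:local}, $u_{k+1}\le(1-\kappa\eta)u_k+\eta^{-C}n^{-q/2}$. Since $u_0=0$,
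\begin{equation}\label{eq:stopped}
\EE[\Delta_k^q;\tau\ge k]\le\eta^{-C}n^{-q/2},\qquad
\PP(\tau<k)\le\sum_{j<k}r^{-q}u_j\le\eta^{-C}k\,n^{-q/2}.
\end{equation}
We show below that also
\begin{equation}\label{eq:exp}
\PP(\tau<k)\le\eta^{-C}\bigl(n^{-q/2}+ke^{-c/\eta}\bigr).
\end{equation}
We may assume that $t/\sqrt n$ is at most the diameter of $\Theta$, so that $n^{-q/2}\le Ct^{-q}$. Statement (i) then follows from~\eqref{eq:stopped},~\eqref{eq:exp} and Markov's inequality.

It suffices to prove~\eqref{eq:exp} for $n$ larger than a constant. Let $k_1=\lceil\eta^{-2}\rceil$, and let $\sigma$ be the first time that $\theta_k\in\cU$. By~\eqref{eq:drift2}, $\PP(\sigma>k_1)\le\eta^{-C}e^{-\kappa/\eta}$. By~\eqref{eq:stopped}, $\max_{j\le k_1}\Delta_j>r/8$ has probability at most $\eta^{-C}n^{-q/2}$. Outside these events, both runs lie in $B(z,r/4)$ at time $\sigma$, for some local minimum $z$. It remains to show that each then stays in $B(z,r/2)$ for $k$ steps, except with probability $Cke^{-c/\eta}$.

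For either run, let $v$ be its displacement from $z$, let $-\eta X$ be its increment, and set $J=\exp(a|v|^2/\eta)$. One step multiplies $J$ by $\exp(-2a\langle v,X\rangle+O(a\eta))$. If $r/4\le|v|\le r/2$, then
\[
\langle v,\EE X\rangle\ge\kappa_0|v|^2-G|v|n^{-1/2}\ge\kappa_0r^2/32 .
\]
So $J$ does not increase in expectation, provided $a$ is a small constant and $\eta$ is small. If $|v|\le r/4$, the next value of $J$ is at most $Ce^{ar^2/(16\eta)}$. Hence $J$, stopped on leaving $B(z,r/2)$, has mean at most $Cke^{ar^2/(16\eta)}$ after $k$ steps. On leaving, $J\ge e^{ar^2/(4\eta)}$. Markov's inequality gives~\eqref{eq:exp}. \qed

\subsection{Statement (ii)}

Let $\Phi_{j,k}=T_{\xi_{k-1}}\circ\dots\circ T_{\xi_j}$, and define $\wh\Phi_{j,k}$ likewise from the $\wh\xi_i$. We have the telescoping identity
\[
\wh\theta_k-\theta_k=\sum_{j<k}\bigl[\Phi_{j+1,k}\,\wh\theta_{j+1}-\Phi_{j+1,k}\,T_{\xi_j}\wh\theta_j\bigr],
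\]
in which each $\Phi_{j+1,k}$ is independent of its two arguments. If these arguments always lie in a set on which Theorem~\ref{thm:sync}(c) holds, then~\eqref{eq:local} gives
\begin{equation}\label{eq:telescope}
\EE\Delta_k^q\le C_\eta\sum_{j<k}e^{-c_\eta(k-j-1)}n^{-q/2}\le C_\eta n^{-q/2}.
\end{equation}

\paragraph{Under (B2).}
If $\cL(\cdot\,;\xi)$ is convex and $\eta$ is small, then $T_\xi$ is a strict contraction of $\Theta$. Its fixed point belongs to every trap, so there is only one trap. Theorem~\ref{thm:sync}(c) holds on all of $\Theta$, and~\eqref{eq:telescope} applies.

\paragraph{Under (B1).}
Every trap is now also preserved by the maps $T_{\wh\xi_k}$. So~\eqref{eq:telescope} holds whenever $\theta_0\in\cM_*$, and it remains to handle the approach to $\cM_*$.

By Theorem~\ref{thm:sync}(b), there is $k_0\le C_\eta\log(2n)$ with $\EE\dist(\theta_{k_0},\cM_*)^q\le n^{-q/2}$. After decreasing $\eta_c$, we may also use~\eqref{eq:stopped} with an exponent $q_1\in(q,1)$. For $k\le k_0$, Jensen's inequality then gives
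\[
\EE\Delta_k^q\le C_\eta\bigl(n^{-q/2}+k_0\,n^{-q_1/2}\bigr)\le C_\eta n^{-q/2}.
\]
Let $\vartheta\in\cM_*$ be a measurably chosen nearest point to $\theta_{k_0}$. Then $\EE|\theta_{k_0}-\vartheta|^q$ and $\EE|\wh\theta_{k_0}-\vartheta|^q$ are at most $C_\eta n^{-q/2}$. For $k\ge k_0$,
\[
\Delta_k^q\le|\Phi_{k_0,k}\theta_{k_0}-\Phi_{k_0,k}\vartheta|^q+|\Phi_{k_0,k}\vartheta-\wh\Phi_{k_0,k}\vartheta|^q+|\wh\Phi_{k_0,k}\vartheta-\wh\Phi_{k_0,k}\wh\theta_{k_0}|^q .
\]
The first term has mean at most $C_\eta n^{-q/2}$ by Theorem~\ref{thm:sync}(a). So does the second, by~\eqref{eq:telescope}.

For the third, we need Theorem~\ref{thm:sync}(a) for the finite-context maps. At fixed $\eta$, the ratio $e^Y$ in the proof of Theorem~\ref{thm:drift} extends to a continuous function of $(\theta,v,|\theta-\theta'|,\xi)$ on a compact set. Since $\wh\xi\to\xi$ in probability, there is $n_\eta$ such that~\eqref{eq:drift} holds for $T_{\wh\xi}$, with $\kappa/2$ in place of $\kappa$, for all $n\ge n_\eta$. Then~\eqref{eq:stable} bounds the mean of the third term by $C_\eta n^{-q/2}$. For $n<n_\eta$, the statement holds because $\Theta$ is bounded. \qed

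\section{Transformer architectures}\label{app:transformer}

\subsection{Verification of Assumption~\ref{ass:A}}

On each layer, let $\cV$ be a finite sum of heads~\eqref{eq:attention} and of a perceptron whose activation is real-analytic with linear growth, such as GELU, SiLU or $\tanh$. Let $\ell$ be real-analytic. Let the weights be $w=M\tanh(\theta/M)$, entry by entry, where $M>0$ is arbitrary.

Denote by $\mathsf X_s(a)$ the position at depth $s$ of a token started at $a\in B$, so that $x_1=\mathsf X_1(x_0)$. On each layer, \eqref{eq:cfm} is an equation $\dot{\mathsf X}=\mathcal G(\mathsf X,\mu_0,w)$ in $C(B;\RR^d)$, to which a head contributes
\[
a\longmapsto\frac{\int e^{\langle Q\mathsf X(a),K\mathsf X(y)\rangle}V\mathsf X(y)\,d\mu_0(y)}{\int e^{\langle Q\mathsf X(a),K\mathsf X(y)\rangle}\,d\mu_0(y)} .
\]
By linear growth, $\|\mathsf X_s\|_\infty\le C$, and so the denominators are bounded below. Hence $\mathcal G$ extends to a bounded holomorphic map on a complex neighborhood, of fixed radius, of all the triples $(\mathsf X_s,\mu_0,w)$. Here measures carry the total variation norm. By Cauchy's estimates, Picard iteration and Gr\"onwall's inequality, $\mathsf X_1$ and $\cL$ are bounded and holomorphic in $(\mu_0,w)$ on a smaller neighborhood of fixed radius.

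This gives (A2). For real weights, the loss is continuous in $\xi$ by the Wasserstein stability of the contextual flow~\cite{CLLR}. Vitali's theorem extends this continuity to complex weights, which gives (A1).

For (A4), let $f(\mu)=\nabla\cL(\theta;(x_0,\mu,y_0))$. By Cauchy's estimates, its first two derivatives in $\mu$ are uniformly bounded. For the sampled tokens $z^{(1)},\dots,z^{(n)}$, set
\[
\mu^{(i)}=\frac1n\Bigl(\sum_{j\le i}\delta_{z^{(j)}}+(n-i)\mu_0\Bigr).
\]
Taylor's formula gives
\[
f(\wh\mu_0)-f(\mu_0)=\frac1n\sum_{i=1}^nDf(\mu^{(i-1)})\bigl[\delta_{z^{(i)}}-\mu_0\bigr]+O(1/n).
\]
In the linearized equation, a perturbation of the measure enters only through integrals of continuous functions, so $\int Df(\mu)[\delta_z]\,d\mu_0(z)=Df(\mu)[\mu_0]$. The summands are therefore bounded martingale differences, and (A4) follows.

The same argument applies to $f(\mu)=x_1$. Since $x_1$ is also Lipschitz in $\theta$, Theorem~\ref{thm:main}(ii) gives, for a fresh sample $\xi$,
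\[
\sup_k\EE\bigl|x_1(\wh\xi;\wh\theta_k)-x_1(\xi;\theta_k)\bigr|^q\le C_\eta n^{-q/2}.
\]

\subsection{Proof of Proposition~\ref{prop:counter}}

Take $d=p=1$ and one head with $Q=K=0$ and $V=\tanh\theta$. For $x_0=0$, the output is $x_1=(e^V-1)\int y\,d\mu_0(y)$. Let $\mu_0=\frac12(\delta_0+\delta_1)$, let $y_0$ be uniform on $\{0,\epsilon\}$ with $0<\epsilon<1/4$, and let $\ell(x,y)=-\cos(4\pi(x-y))$. Assumption~\ref{ass:A} holds.

For $y_0=0$, the loss has nondegenerate minima at $V=0$ and $V=\log2$. So for small $\epsilon$ and $\Lambda$, and $|b|<1$, there are disjoint compact intervals $I_1<I_2$ in $\Theta$ at whose endpoints every field $-X_\xi$, $\xi\in\Xi$, points inward. For small $\eta$, all the maps $T_\xi$ and $T_{\wh\xi}$ are increasing on $\Theta$. In particular, the infinite-context run never leaves $I_1$ or $I_2$ if it starts there.

Now fix $n$. With probability $2^{-n}$ we have $\wh\mu_0=\delta_0$, and the update is then a strict contraction toward $b$. With positive probability, $\wh\mu_0=\delta_1$ and the label is such that $T_{\wh\xi}b\ne b$. Consider a long sequence of updates of the first kind, followed by one update of either kind. This gives $m$ and $u$ such that both events $\{\max_\Theta\wh\Phi_{0,m}\le u\}$ and $\{\min_\Theta\wh\Phi_{0,m}\ge u\}$ have positive probability.

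For i.i.d.\ continuous increasing maps of a compact interval, this splitting condition implies that the distribution function of $\wh\theta_k$ converges uniformly to a limit independent of $\theta_0$~\cite{dubins}. The limit law gives mass at least $1/2$ to one side of the midpoint between $I_1$ and $I_2$. Initializing in the interval on the other side proves the proposition, with $c=\frac12\dist(I_1,I_2)$. \qed

\end{document}
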